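# Calibrating the Entropy Maximization Model with Quadratic Cost: How Many Trip Tables Are Needed?

Claude

*Autonomous unpublished manuscript*

*The self-deterrent gravity model of Fang and Tsao gives every origin/destination pair a linear cost and a congestion coefficient. We ask how many solutions, observed under different demands and the same unknown costs, determine all these coefficients through the optimality conditions. Linear costs are counted only up to terms that are constant on the feasible set. For any full-row-rank constraint matrix with distinct nonzero columns, we prove that $k+1$ exact observations with generic right-hand sides suffice if and only if the matrix has $k$ bases with no column common to all of them. The answer is the same for all linear costs and all nonnegative congestion coefficients, including zero. In particular, three generic trip tables determine a model with at least three origins and four destinations when all pairs are admissible, while two tables never do. For square tables with bounded coefficients and uniformly random zone totals of comparable size, we also prove an error bound that holds in every cell with high probability and has a constant independent of the number of zones.*

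A trip distribution model can be used for forecasting only after its costs have been fitted to observed trips. We study this task for the following model of Fang and Tsao [9], in which the weight of the entropy term has been scaled to one.

Program P:

$$\text{Minimize}\quad \sum_{j=1}^n x_j\ln x_j+\sum_{j=1}^n c_jx_j+\frac12\sum_{j=1}^n d_jx_j^2\qquad\text{subject to}\quad Ax=b,\quad x\ge 0 .$$

Here $c\in R^n$, $d\ge0$, and $A$ is an $m\times n$ matrix of full row rank. Its columns $a_1,\dots,a_n$ are assumed throughout to be *distinct and nonzero*.

When the constraints prescribe the row and column totals of a trip table, $d=0$ gives the classical gravity model [18]. Positive values of $d_j$ give the *self-deterrent gravity model*, in which a pair becomes less attractive as its own traffic grows. Fang and Tsao allow a different $d_j$ for each pair, and remark that a common factor multiplying the $d_j$ could be calibrated. The coefficients themselves are taken as known. It is natural to ask whether they can be read off from trip tables, and from how many.

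Earlier work on recovering transportation costs deals mainly with an unknown linear term. One table determines that term, up to row and column effects, once the nonlinear part of the objective is known; see Galichon and Salanié [10]. Bao, Li and Sun [3] fit one linear cost to several entropic plans, and show that without noise the plans must be diagonal rescalings of one another. González-Sanz, Groppe and Munk [11] give identifiability conditions for the unregularized problem. Fitting an objective through optimality conditions that are linear in its coefficients is a standard device [13]. Rin et al. [16] use rigidity theory to count the node measurements needed to recover a linear electrical network. To our knowledge, the number of observations required by Program P has not been studied.

In this paper, we find that number for every such $A$ and every $(c,d)$. The question reduces to the rank of a matrix built from differences of observed solutions. If those differences were independent variables, the rank would follow from matroid union [8, 14]. They are not, since each solution has only $m$ degrees of freedom. If they ranged over the row space of $A$, we would have the parallel redrawing problem. That problem was solved for graphs by Whiteley [17] and for represented matroids by Develin, Martin and Reiner [7]; see also [1, 4]. Its rank can be smaller than matroid union predicts, and the kernel is never zero. Our main result is that for Program P no such loss occurs.

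Section 1 states the calibration problem and gives a counting bound. Section 2 shows that the bound is attained when $d=0$, which is the hardest case. Section 3 extends this to all $d\ge0$. Section 4 applies the result to trip tables, Section 5 treats errors in the tables, and Section 6 closes with open questions.

## 1. THE CALIBRATION PROBLEM

Products, inverses, exponentials and logarithms of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones. Let $V$ be the row space of $A$. For an index set $S$, let $R^S$ be the space of vectors vanishing outside $S$, and let $A_S$ consist of the columns in $S$. The *support* of a subspace is the set of indices at which some member is nonzero. A single member can always be chosen nonzero on the whole support.

Let $\mathcal B=\{Ax: x>0\}$. By Theorems 2–4 of [9], for $b\in\mathcal B$ the optimal solution of Program P is $x=h(w)$ for a unique $w\in R^m$, where $h_j(w)>0$ is defined by

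$$\ln h_j(w)+d_jh_j(w)+c_j+1=a_j^Tw. \tag{1}$$

The map $w\mapsto b=Ah(w)$ has the positive definite Jacobian

$$A\,\mathrm{diag}\!\left(\frac{x_j}{1+d_jx_j}\right)A^T, \tag{2}$$

so it is a real-analytic diffeomorphism from $R^m$ onto $\mathcal B$.

Suppose that we observe the optimal solutions $x^0,\dots,x^k$ for $b^0,\dots,b^k\in\mathcal B$. A pair $(c',d')\in R^n\times R^n$ is *consistent* with them if

$$\ln x^t+d'x^t+c'+\mathbf 1\in V,\qquad t=0,\dots,k. \tag{3}$$

For $d'\ge0$, this says that the model $(c',d')$ has the same optimal solutions for these right-hand sides. Adding a member of $V$ to $c'$ never changes a solution. We therefore say that the observations *determine the model* if every consistent pair has $d'=d$ and $c'-c\in V$. They *determine $d_j$* if every consistent pair has $d_j'=d_j$.

These definitions do not use the restriction $d'\ge0$. When $d>0$ this makes no difference, because (3) is linear. When some $d_j=0$, they ask for uniqueness among coefficients of either sign.

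Put $y^t=x^t-x^0$ and

$$N=\{\delta\in R^n:\ \delta y^t\in V\text{ for }t=1,\dots,k\}. \tag{4}$$

**LEMMA 1.** *A pair $(c',d')$ is consistent if and only if $\delta=d'-d$ belongs to $N$ and $c'-c+\delta x^0\in V$. If $k=1$, then $N$ contains a strictly positive vector. Hence two observations never determine the model, even among pairs with $d'\ge0$.*

*Proof.* Subtracting (1) from (3) gives $\delta x^t+c'-c\in V$ for all $t$, which proves the first assertion. Let $k=1$ and $\theta=A^T(w^1-w^0)$, where $x^t=h(w^t)$. By (1), $\theta_j$ and $y_j^1$ have the same sign. Take $\delta_j=\theta_j/y^1_j$ if $y^1_j\neq0$, and $\delta_j=1$ otherwise. Then $\delta>0$ and $\delta y^1=\theta\in V$. □

Let $\rho(S)$ be the dimension of the projection of $V^\perp=\ker A$ on the coordinates in $S$. If $\bar S$ denotes the complement of $S$, then

$$\rho(S)=|S|-m+\operatorname{rank}A_{\bar S}.$$

Define

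$$\Delta_k=\max_S\,\bigl(|S|-k\rho(S)\bigr).$$

The empty set is allowed, so $\Delta_k\ge0$.

**LEMMA 2.** *For arbitrary vectors $y^1,\dots,y^k$ and every $S$, we have $\dim(N\cap R^S)\ge|S|-k\rho(S)$. In particular, $\dim N\ge\Delta_k$.*

*Proof.* For $\delta\in R^S$, each condition $\delta y^t\perp V^\perp$ amounts to at most $\rho(S)$ linear equations. □

A statement about a point of a connected open set holds *generically* if it holds outside the zero set of a nonzero real-analytic function. Such a zero set is closed and has measure zero. The rank of an analytic matrix is generically equal to its maximum. Consequently, the dimension and the support of its kernel are generically constant. Also, the statement that a given analytic row vector vanishes on the kernel is either generically true or generically false.

## 2. THE CASE OF LINEAR COST

Suppose that the true model has $d=0$, while competing models may have any $d'$. Then $x^t=x^0z^t$, where $z^t=e^{\theta^t}$ and $\theta=(\theta^1,\dots,\theta^k)$ ranges over $V^k$. After rescaling $\delta$ by $x^0$, the space (4) becomes

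$$N(\theta)=\{\delta:\ \delta(z^t-\mathbf 1)\in V\text{ for all }t\}.$$

This is the kernel of a linear map $M(\theta):R^n\to(R^n/V)^k$. The annihilator of its image is

$$\Omega(\theta)=\Bigl\{\omega=(\omega^1,\dots,\omega^k)\in(V^\perp)^k:\ \sum_t\omega^t(z^t-\mathbf 1)=0\Bigr\}.$$

Following rigidity theory, we call its members *stresses*. We write $\omega_j=(\omega_j^1,\dots,\omega_j^k)$. With $r=\dim V$, computing the rank of $M(\theta)$ in two ways gives

$$n-\dim N(\theta)=k(n-r)-\dim\Omega(\theta). \tag{5}$$

Full row rank is not needed in this section, so we may pass to a submatrix $A_S$. The projection $\theta\mapsto\theta_S$ is linear and onto the corresponding space for $A_S$, so it does not affect generic ranks. Members of $N(\theta)$ restrict to members of the kernel for $A_S$. The stresses of $A_S$ are exactly the stresses of $A$ that vanish outside $S$.

Differentiating a kernel relation at a generic point is a familiar step in rigidity theory (compare [5]). Here it yields a relation between $\theta$ and $-\theta$.

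**LEMMA 3.** *Fix an index set $S$ and let $\theta$ be generic. Suppose that $\delta\in N(\theta)\cap R^S$, that $\omega\in(V^\perp)^k$, and that $\sum_t\omega^t(z^t-\mathbf 1)$ vanishes on $S$. Then*

$$(\delta z^1\omega^1,\dots,\delta z^k\omega^k)\in\Omega(-\theta).$$

*Proof.* The restriction of $M$ to $R^S$ has constant rank near $\theta$. Given $\phi\in V^k$, there is therefore a smooth curve $\delta(s)\in N(\theta+s\phi)\cap R^S$ with $\delta(0)=\delta$. Since $\omega^t\perp V$,

$$\sum_t\bigl\langle\omega^t,\ \delta(s)(e^{\theta^t+s\phi^t}-\mathbf 1)\bigr\rangle=0.$$

Differentiate at $s=0$. The terms containing $\dot\delta(0)\in R^S$ sum to zero by hypothesis, which leaves $\sum_t\langle\delta z^t\omega^t,\phi^t\rangle=0$. As $\phi$ is arbitrary, $\delta z^t\omega^t\in V^\perp$ for each $t$. Finally,

$$\sum_t\delta z^t\omega^t\bigl((z^t)^{-1}-\mathbf 1\bigr)=-\delta\sum_t\omega^t(z^t-\mathbf 1)=0. \qquad\square$$

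The next lemma is the main step.

**LEMMA 4.** *If $N(\theta)$ generically has support $\{1,\dots,n\}$, then $\Omega(\theta)$ is generically zero.*

*Proof.* We use induction on $n$. If $n=1$, then $V^\perp=0$. Let $n>1$, and suppose that $\Omega(\theta)$ is generically nonzero. We work on an open generic set that is invariant under $\theta\mapsto-\theta$.

Deleting a column preserves the hypothesis. By induction, therefore,

$$\text{every nonzero stress has }\omega_j\ne0\text{ for all }j. \tag{6}$$

Fix a nonzero $\omega\in\Omega(\theta)$.

*(i) The two kernels are reciprocal lines.* Let $\delta\in N(\theta)$ and $\delta'\in N(-\theta)$. Apply Lemma 3, with $S=\{1,\dots,n\}$, first at $\theta$ and then at $-\theta$. This gives $(\delta\delta'\omega^t)_t\in\Omega(\theta)$. Subtracting $\delta_1\delta_1'\omega$ produces a stress that vanishes at index 1. By (6), this stress is zero and $\delta\delta'$ is a constant vector.

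Both kernels contain vectors without zero coordinates. It follows that $N(\theta)$ is spanned by one such vector $\delta$, and that $N(-\theta)$ is spanned by $\delta^{-1}$.

*(ii) We have $k\ge2$ and $n\le2r$.* By (6), a stress is determined by its value at index 1. That value is orthogonal to $(z_1^t-1)_t$, which is generically nonzero because $a_1\ne0$. Hence $1\le\dim\Omega(\theta)\le k-1$. Equation (5) with $\dim N(\theta)=1$ now gives

$$(k-1)n\le kr+k-2\le2(k-1)r.$$

*(iii) An invariant subspace.* Choose $t$ with $\omega^t\neq0$, and put

$$\xi=\delta z^t,\qquad U=\{v\in V:\ \xi v\in V\}.$$

By Lemma 3, $\omega^t$ is orthogonal to both $V$ and $\xi V$. Thus

$$\dim U=\dim(V\cap\xi V)\ge2r-(n-1)\ge1.$$

Let $v\in U$. Replace $\theta^t$ by $\theta^t+sv$, leave the other $\theta^\tau$ unchanged, and let $\delta(s)$ be a smooth generator of the kernel with $\delta(0)=\delta$. Differentiating at $s=0$ gives

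$$\dot\delta(z^t-\mathbf 1)+\xi v\in V,\qquad \dot\delta(z^\tau-\mathbf 1)\in V\quad(\tau\ne t).$$

Since $\xi v\in V$, we have $\dot\delta\in N(\theta)$. So $\dot\delta=\gamma\delta$ for a scalar $\gamma$.

By (i), we also have $\delta(s)^{-1}(e^{-\theta^t-sv}-\mathbf 1)\in V$ for small $s$. Differentiating this relation gives

$$-\gamma\,\delta^{-1}\bigl((z^t)^{-1}-\mathbf 1\bigr)-\xi^{-1}v\in V.$$

The first term belongs to $V$. Hence $\xi^{-1}v\in V$, and so $\xi^{-1}v\in U$.

We have shown that the nonzero space $U$ is invariant under the diagonal matrix $\mathrm{diag}(\xi^{-1})$. It therefore contains an eigenvector of that matrix. This eigenvector has at least two nonzero coordinates. Otherwise $V$ would contain a unit vector $e_j$, forcing $\omega_j=0$, contrary to (6). Consequently, for some $i\ne j$,

$$\delta_iz_i^t=\delta_jz_j^t. \tag{7}$$

*(iv) Two columns coincide.* For each of the finitely many triples $(i,j,t)$, the statement that (7) holds on $N(\theta)$ is generically true or generically false. By (iii), it is generically true for some triple with $i\ne j$.

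Permuting $\theta^1,\dots,\theta^k$ leaves $N(\theta)$ unchanged. So (7) holds generically for this pair $i,j$ and every $t$. Taking $t=1,2$ and dividing, we obtain $\theta_i^1-\theta_j^1=\theta_i^2-\theta_j^2$ for generic, and hence for all, $\theta^1,\theta^2\in V$. This means $a_i=a_j$, a contradiction. □

**LEMMA 5.** *Among the sets attaining $\Delta_k$ there is one, $S_k$, contained in all the others. For generic $\theta$, the space $N(\theta)$ has dimension $\Delta_k$ and support $S_k$.*

*Proof.* Let $S$ be the generic support of $N(\theta)$, and choose $\delta\in N(\theta)$ nonzero throughout $S$. We first show that

$$\dim N(\theta)=|S|-k\rho(S).$$

This is clear if $S$ is empty. Otherwise, $A_S$ satisfies the hypothesis of Lemma 4, so generically it has no nonzero stress.

Let $\omega\in(V^\perp)^k$ annihilate $M(\theta)R^S$. By Lemma 3, $(\delta z^t\omega^t)_t$ is a stress at $-\theta$, and it vanishes outside $S$. It is therefore zero, which means that $\omega$ vanishes on $S$. Conversely, any $\omega$ vanishing on $S$ annihilates $M(\theta)R^S$. Hence $M(\theta)$ has rank $k\rho(S)$ on $R^S$, and the formula follows.

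By Lemma 2, $S$ attains $\Delta_k$. If $S'$ also attains it, Lemma 2 gives $N(\theta)\subseteq R^{S'}$, and so $S\subseteq S'$. □

## 3. THE NUMBER OF OBSERVATIONS REQUIRED

We now allow any $d\ge0$. Let $J=\{j:d_j>0\}$. The aim is to show that the coordinates in $J$ take part in no polynomial relation, so that positive quadratic costs cannot lower the generic rank. The substitution in the next proof is the one behind the usual expansion of the Lambert $W$ function [6].

**LEMMA 6.** *If $\sum_{j\in J}q_j\ln h_j(w)$ is an affine function of $w$, with real $q_j$, then every $q_j$ is zero.*

*Proof.* Choose $v$ so that the numbers $\alpha_j=a_j^Tv$ are distinct and nonzero. Put $w=sv$ and let $s\to\infty$. If $\alpha_j<0$, Equation (1) shows that $\ln h_j$ is affine in $s$ up to an exponentially small term.

Let $J_+=\{j\in J:\alpha_j>0\}$. For $j\in J_+$, write $h_j=(\alpha_js/d_j)(1-u_j)$. With $\sigma=1/s$ and $\tau=(\ln s)/s$, Equation (1) becomes

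$$\alpha_ju_j=\tau+\sigma\bigl[\ln(\alpha_j/d_j)+c_j+1+\ln(1-u_j)\bigr].$$

By the Implicit Function Theorem and the uniqueness of $h_j$, we have $u_j=U_j(\sigma,\tau)$ for large $s$. Here $U_j$ is analytic near the origin and $U_j(0,\tau)=\tau/\alpha_j$.

Put $G=\sum_{j\in J_+}q_j\ln(1-U_j)$. The hypothesis implies that

$$\Bigl(\sum_{j\in J_+}q_j\Bigr)\ln s+G\bigl(1/s,(\ln s)/s\bigr)$$

is affine in $s$ up to an exponentially small term. Since $G(0,0)=0$, comparing orders of growth shows that $G(1/s,(\ln s)/s)$ is itself exponentially small.

Suppose that $G\not\equiv0$, and let $p$ be the lowest degree in its Taylor series. Then $G(1/s,(\ln s)/s)=s^{-p}(\pi(\ln s)+o(1))$ for a nonzero polynomial $\pi$, and this is not exponentially small. Thus $G\equiv0$.

Setting $\sigma=0$ and expanding in $\tau$ gives $\sum_{j\in J_+}q_j\alpha_j^{-p}=0$ for all $p\ge1$. By Vandermonde's determinant, $q_j=0$ on $J_+$. Replacing $v$ by $-v$ treats the remaining indices. □

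We use the following case of a theorem of Ax [2, Theorem 3]. *Let $f_1,\dots,f_\ell$ be real-analytic functions on $R^m$ that are linearly independent over the rationals modulo constants. Then the field generated over $R$ by the $f_i$ and the $e^{f_i}$ has transcendence degree at least $\ell+\operatorname{rank}(\partial f_i/\partial w_j)$.*

**LEMMA 7.** *Let $x^0=h(w^0)$. A real polynomial that vanishes at $h(w)$ for all $w$ also vanishes at $x^0e^\theta$ for all $\theta\in V$.*

*Proof.* Let $\lambda_1,\dots,\lambda_p$ be an integer basis of the additive group of linear forms generated by $w_1,\dots,w_m$ and the $a_j^Tw$ with $j\notin J$. The field

$$\mathbb F=R(w_1,\dots,w_m,e^{\lambda_1},\dots,e^{\lambda_p})$$

has transcendence degree at most $m+p$. It contains $h_j$ for every $j\notin J$.

By Lemma 6, Ax's theorem applies to the functions $\lambda_1,\dots,\lambda_p$ and $\ln h_j$, $j\in J$. Their Jacobian has rank $m$. By (1), these functions and their exponentials generate the field $\mathbb F(h_j:j\in J)$. That field thus has transcendence degree at least $p+|J|+m$. Hence the $h_j$, $j\in J$, are algebraically independent over $\mathbb F$.

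It follows that the given polynomial vanishes at every point whose coordinates outside $J$ agree with those of some $h(w)$. The point $x^0e^{A^Tw}$ agrees outside $J$ with $h(w^0+w)$. □

**THEOREM 1.** *Let $A$ have full row rank and distinct nonzero columns. Fix any $c\in R^n$, $d\ge0$, $b^0\in\mathcal B$ and $k\ge1$. For generic $(b^1,\dots,b^k)\in\mathcal B^k$, the space $N$ has dimension $\Delta_k$, and the observations determine $d_j$ if and only if $j\notin S_k$.*

*Proof.* Let the rows of $E$ form a basis of $V^\perp$. Then $N$ is the kernel of the matrix obtained by stacking the blocks

$$E\,\mathrm{diag}(x^t-x^0),\qquad t=1,\dots,k.$$

Its minors are polynomials in $x^1,\dots,x^k$.

At $x^t=x^0e^{\theta^t}$ with $\theta$ generic, Lemma 5 shows that this matrix has rank $n-\Delta_k$. It retains that rank when any one column $j\in S_k$ is deleted.

Apply Lemma 7 to $x^1,\dots,x^k$ in turn. A minor that is nonzero at such a point cannot vanish identically at $x^t=h(w^t)$. For generic $(w^1,\dots,w^k)$, therefore, the matrix and each of these submatrices have rank at least $n-\Delta_k$.

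On the other hand, Lemma 2 gives $\dim(N\cap R^{S_k})\ge\Delta_k$. Hence $N$ has dimension $\Delta_k$ and lies in $R^{S_k}$. Every column $j\in S_k$ is a combination of the other columns, so the support of $N$ is exactly $S_k$.

The analytic diffeomorphism between $w$ and $b$ preserves genericity, and Lemma 1 completes the proof. □

A *basis* of $A$ is a set of $m$ linearly independent columns. Define

$$T(A)=1+\max_{S\ne\emptyset}\left\lceil\frac{|S|}{\rho(S)}\right\rceil,$$

with $T(A)=\infty$ if some denominator is zero.

**THEOREM 2.** *Under the assumptions of Theorem 1, the following are equivalent.*

(i) *The $k+1$ observations determine the model for generic $b^1,\dots,b^k$.*

(ii) *They determine the model for at least one choice of $b^1,\dots,b^k$.*

(iii) $k+1\ge T(A)$.

(iv) *$A$ has $k$ bases with no column common to all of them.*

*Proof.* Statement (iii) says that $\Delta_k=0$. It implies (i) by Theorem 1, and (i) implies (ii). By Lemmas 1 and 2, (ii) implies (iii).

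The function $\rho$ is the rank function of the matroid whose bases are the complements of the bases of $A$. Edmonds' theorem [8] states that a matroid with rank function $\rho$ is covered by $k$ bases if and only if $|S|\le k\rho(S)$ for all $S$. Taking complements shows that (iii) and (iv) are equivalent. □

Note that choosing the demands adaptively cannot reduce the number of observations below $T(A)$. Note also that the assumption of distinct columns cannot be dropped. If $A=(1\ \ 1)$ and $d=0$, the formula gives $T(A)=3$. However, all solutions are proportional, and $(x^0)^{-1}\in N$ for every $k$.

## 4. THE TRIP DISTRIBUTION PROBLEM

Consider $K$ origins and $L$ destinations. Let the admissible pairs $(i,j)$ be the edges of a connected bipartite graph $\mathcal G$. The constraints are

$$\sum_jx_{ij}=O_i,\qquad\sum_ix_{ij}=D_j,$$

with the last equation deleted. The resulting matrix has full row rank and distinct nonzero columns. Its bases are the spanning trees of $\mathcal G$, and $V$ consists of the arrays $(u_i+v_j)$.

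**THEOREM 3.** *Fix any $c$, any $d\ge0$ and any base totals $b^0\in\mathcal B$, and let the totals of the other tables be generic.*

(i) *Three tables determine the model if and only if $\mathcal G$ has two edge-disjoint spanning trees. Three suffice if $\mathcal G$ is 4-edge-connected, and four suffice if it is 3-edge-connected.*

(ii) *If all pairs are admissible and $K,L\ge2$, then $k+1$ tables leave*

$$\dim N=\max\{0,\ KL-k(K-1)(L-1)\}.$$

*The least number of tables that determine the model is as follows.*

| Size of the table (or its transpose) | Tables required |
|---|---|
| $2\times2$ | 5 |
| $2\times L$ with $L\ge3$, or $3\times3$ | 4 |
| $K\times L$ with $K\ge3$ and $L\ge4$ | 3 |

(iii) *In any $3\times4$ block of admissible pairs, the twelve coefficients $d_{ij}$ are determined by the entries of three tables in that block alone.*

*Proof.* The first assertion of (i) is Theorem 2(iv). The other two follow from the count used for tree packings [12, 15]. If deleting $S$ leaves $q$ components, then $\rho(S)=|S|-q+1$. So $\Delta_k=0$ means that $(k-1)|S|\ge k(q-1)$ for every $S$. In a $\lambda$-edge-connected graph, $|S|\ge\lambda q/2$ whenever $q\ge2$. The inequality therefore holds for $(k,\lambda)=(2,4)$ and $(3,3)$.

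For (ii), the set $S_k$ is the unique smallest maximizer, so it is invariant under permutations of the rows and of the columns. It is therefore empty or contains every cell. Since $\rho=(K-1)(L-1)$ on the set of all cells, the formula and the table follow.

For (iii), Equation (1) shows that the entries in a block are optimal for the model restricted to that block, with the corresponding multipliers $u_i,v_j$. Restricting $V$ to the block is a linear map onto the row space of the smaller model, so generic conditions are preserved. Now apply (ii). □

When three tables determine the model, calibration requires only linear algebra.

Step 1: Form $y^t=x^t-x^0$ and $\ell^t=\ln x^t-\ln x^0$ for $t=1,2$.

Step 2: Solve the equations $\ell_{ij}^t+d_{ij}y_{ij}^t=p_i^t+q_j^t$ for $d$ and the auxiliary variables $p,q$.

Step 3: Set $c=-\ln x^0-dx^0-\mathbf 1$.

On a $3\times4$ block, eliminating $p$ and $q$ in Step 2 leaves twelve equations in twelve unknowns. Their matrix is the one in the proof of Theorem 1. Its determinant is used in the next section.

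## 5. SENSITIVITY TO ERRORS IN THE TABLES

Uniqueness would be of little use if the effect of errors grew with the number of zones. We show that, in a natural random setting, it does not.

Consider full $K\times K$ tables. Fix $\Lambda>0$, and call a model *$\Lambda$-bounded* if $|c_{ij}|\le\Lambda$ and $0\le d_{ij}\le\Lambda$ for all $i,j$. Let $b^0,b^1,b^2$ be independent and uniformly distributed on the polytope

$$\mathcal Q=\Bigl\{(O,D)\in[K,2K]^{2K}:\ \sum_iO_i=\sum_jD_j\Bigr\}.$$

Thus the average entry of each row and column lies between 1 and 2. Write the right-hand side of (1) as $u_i+v_j$.

**LEMMA 8.** *For a $\Lambda$-bounded model and totals in $\mathcal Q$, the multipliers normalized by $v_K=0$ are bounded by a constant depending only on $\Lambda$. If the totals are uniform on $\mathcal Q$, the other $2K-1$ multipliers have a joint density at most $16^K$.*

*Proof.* Equation (1) and the inequality $\ln x+1\le x$ give

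$$x_{ij}\le e^{u_i+v_j+\Lambda},\qquad (u_i+v_j)^+\le(1+\Lambda)x_{ij}+\Lambda.$$

So the average of $(u_i+v_j)^+$ over any row or column is at most $\Lambda_1=2+3\Lambda$.

Normalize temporarily by $\max_jv_j=0$. The lower bound on the row totals gives $u_i\ge-\Lambda$ for all $i$. A column with $v_j=0$ shows that $u_{i_0}\le\Lambda_1$ for some $i_0$.

Let $\bar u=\max_iu_i$, and suppose that $\bar u>0$. Applying Markov's inequality in a row attaining $\bar u$, we see that the fraction of columns with $v_j\ge-\bar u/2$ is at most $2\Lambda_1/\bar u$. The total of row $i_0$ then gives

$$1\le e^{\Lambda_1+\Lambda}\bigl(2\Lambda_1/\bar u+e^{-\bar u/2}\bigr),$$

which bounds $\bar u$. The column totals give $v_j\ge-\bar u-\Lambda$. Renormalizing by $v_K=0$ keeps all multipliers bounded.

The diagonal entries of the Jacobian (2) are at most $2K$. By Hadamard's inequality, its determinant is at most $(2K)^{2K-1}$.

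In the coordinates $O_1,\dots,O_K,D_1,\dots,D_{K-1}$, the volume of $\mathcal Q$ is $K^{2K-1}$ times the probability that a sum of $2K-1$ independent uniform variables on $[-\frac12,\frac12]$ lies in $[-\frac12,\frac12]$. This sum has a symmetric unimodal density on an interval of length $2K-1$, so the probability is at least $1/(2K-1)$. The density of the multipliers is therefore at most $(2K-1)2^{2K-1}\le16^K$. □

**THEOREM 4.** *There is a constant $C$, depending only on $\Lambda$, with the following property. Let $K\ge8$, fix a $\Lambda$-bounded model $(c,d)$, and let $x^0,x^1,x^2$ be its tables for the random totals above. With probability at least $1-e^{-K}$, the following holds for every $\eta\in(0,1]$ and every $\Lambda$-bounded model $(c',d')$. If that model has positive optimal tables $\tilde x^0,\tilde x^1,\tilde x^2$, for any totals, such that*

$$|\ln\tilde x^t_{ij}-\ln x^t_{ij}|\le\eta\quad\text{for all }t,i,j,$$

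*then*

$$|d'_{ij}-d_{ij}|\,\max_{t=1,2}|x^t_{ij}-x^0_{ij}|\le C\eta\quad\text{for all }i,j. \tag{8}$$

*Proof.* All constants below, including those in $O(\cdot)$, depend only on $\Lambda$.

*(i) Reduction to independent multipliers.* For each table, add an independent uniform variable on $[0,1]$ to all the $u_i$, and subtract it from all the $v_j$. The tables are unchanged. By Lemma 8, the $6K$ multipliers now lie in a fixed interval $[-W,W]$, with $W\ge1$, and have joint density at most $16^{3K}$.

Put $\Gamma=(64W^2)^3$. Any event then has probability at most $\Gamma^K$ times its probability under the *product law*, in which all multipliers are independent and uniform on $[-W,W]$.

Write $\mathbf u_i=(u_i^0,u_i^1,u_i^2)$, define $\mathbf v_j$ likewise, and put $\mathbf y_{ij}=(y^1_{ij},y^2_{ij})$. By (1), $\mathbf y_{ij}$ is a bounded function of $\mathbf u_i+\mathbf v_j$, $c_{ij}$ and $d_{ij}$.

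*(ii) Every cell has a good block.* Fix a cell $(i,j)$. Choose $\lfloor(K-1)/4\rfloor\ge K/8$ blocks of size $3\times4$ that avoid row $i$ and column $j$, with no row or column shared by two blocks. For one such block, let $i_1,i_2$ be two of its rows and $j_1,j_2$ two of its columns. Let $H$ be its $12\times12$ matrix from Section 4, formed with a fixed choice of $E$. Define

$$F=\det H\cdot\det(\mathbf y_{ij_1},\mathbf y_{ij_2})\cdot\det(\mathbf y_{i_1j},\mathbf y_{i_2j}).$$

We regard $F$ as an analytic function of the 21 multipliers of the block. It depends continuously on a parameter $\pi$, consisting of $\mathbf u_i$, $\mathbf v_j$ and the costs of the sixteen cells involved. This parameter ranges over a fixed compact set.

For no $\pi$ is $F$ identically zero. The first factor is not identically zero by Theorem 3(ii), which covers all $d\ge0$. The second is not, because $\mathbf v_{j_1}$ and $\mathbf v_{j_2}$ can be chosen to make $\mathbf y_{ij_1}$ and $\mathbf y_{ij_2}$ nonzero multiples of the two unit vectors. The third is treated in the same way.

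It follows that for each $\varepsilon>0$ there is a $\gamma>0$ such that, under the product law,

$$\Pr(|F|\le\gamma\mid\pi)\le\varepsilon\quad\text{for all }\pi.$$

Indeed, otherwise there would be parameters $\pi_\nu\to\pi$ violating this inequality with $\gamma_\nu\to0$. By uniform convergence, $\Pr(|F|\le\gamma\mid\pi)\ge\varepsilon$ for every $\gamma>0$. The zero set of $F$ would then have positive measure, which is impossible.

Take $\varepsilon=(e^2\Gamma)^{-8}$, and call a block *good* for $(i,j)$ if $|F|>\gamma$. Under the product law, the blocks are independent given $\mathbf u_i$ and $\mathbf v_j$. So the true probability that some cell has no good block is at most

$$K^2\,\Gamma^K\varepsilon^{K/8}=K^2e^{-2K}\le e^{-K}.$$

*(iii) A good block controls its cell.* Put $\delta=d'-d$. The entries $x^t_{ab}$ are bounded, so $\tilde x^t_{ab}-x^t_{ab}=O(\eta)$. Subtracting the optimality conditions of the two models, and then those of table 0 from those of tables 1 and 2, gives vectors $\mathbf p_a,\mathbf q_b\in R^2$ with

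$$\delta_{ab}\,\mathbf y_{ab}=\mathbf p_a+\mathbf q_b+O(\eta)\quad\text{for all cells }(a,b). \tag{9}$$

Take a good block for $(i,j)$. The three factors of $F$ are bounded above in absolute value, so each is bounded away from zero.

On the block, (9) gives $H\delta=O(\eta)$. Hence $\delta=O(\eta)$ there, by Cramer's rule. Subtract a common vector from all $\mathbf p_a$ and add it to all $\mathbf q_b$, so that $\mathbf p_{i_1}=0$. Then (9) shows that $\mathbf p_a$ and $\mathbf q_b$ are $O(\eta)$ for all rows and columns of the block.

Applying (9) to the cells $(i,j_1)$ and $(i,j_2)$ gives

$$\det(\mathbf p_i,\mathbf y_{ij_1})=O(\eta),\qquad\det(\mathbf p_i,\mathbf y_{ij_2})=O(\eta).$$

Since $\det(\mathbf y_{ij_1},\mathbf y_{ij_2})$ is bounded away from zero, $\mathbf p_i=O(\eta)$. Similarly, $\mathbf q_j=O(\eta)$. Equation (9) at $(i,j)$ is now (8). □

The form of (8) is best possible. Increase one coefficient $d_{ij}$ by a small $s>0$, decrease $c_{ij}$ by $sx^0_{ij}$, and keep all multipliers fixed. Only the entries in cell $(i,j)$ change, and by (1) their logarithms change by at most $s\max_t|y^t_{ij}|$. Thus, up to the constant $C$, three tables give the same accuracy in every cell as would be available if the multipliers were known exactly.

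## 6. CONCLUSION

For a constraint matrix with full row rank and distinct nonzero columns, the number of generic observations needed to calibrate Program P depends only on which sets of columns are bases. When there are too few observations, Theorem 1 identifies the congestion coefficients that generic data still determine. For full trip tables with at least three origins and four destinations, the number is three, whether or not congestion is actually present. In the setting of Section 5, the calibration also remains stable as the number of zones grows.

We have assumed that the costs stay fixed while the demands change, and we have made no computational tests. The constant in Theorem 4 comes from a compactness argument, and an explicit value would be needed for planning a survey. The exceptional demands in Theorem 1 depend on the unknown costs. It remains open how many demand vectors are needed if one fixed list must determine every model.
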